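\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs,enumerate,geometry,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{openquestion}{Open Question}
\newtheorem*{splitrule}{Splitting Rule}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\gap}[3]{\textnormal{\textsc{Gap}-#1-SP}$(#2,#3)$}

\title{Graph Traversals and Preferences Beyond Trees:\\ Approximability of Low-Treewidth Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A connected graph on $n$ candidates supports a preference profile under a graph search if the search can produce every voter's ordering. Under generic search, this is single-peakedness on a graph. We ask how small a treewidth can be reached in polynomial time when a support of treewidth $k$ exists.

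For generic search and every fixed $k\ge2$, the answer is $\Theta(k\log n/\log\log n)$, assuming the Exponential Time Hypothesis. We give an algorithm attaining this width and a matching lower bound, both with absolute constants. The same threshold holds for supports of hypergraphs, also known as item graphs of combinatorial auctions. When $k$ is not fixed, we obtain a randomized approximation whose ratio is polylogarithmic in the input size.

For the six classical refinements of generic search, the complete graph is nearly the best that can be guaranteed. For BFS, LexBFS, MCS and MNS and every $\varepsilon>0$, it is NP-hard to distinguish profiles with a support of treewidth at most two from those whose supports all have treewidth above $n^{1-\varepsilon}$. The same holds for DFS and LexDFS with two replaced by a larger absolute constant.
\end{abstract}

\section{Introduction}
\subsection{Background}
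Single-peakedness~\cite{Black} explains a profile of orderings by an axis on the candidates. More generally, an ordering is single-peaked on a graph if each of its prefixes induces a connected subgraph. The graph is usually unknown and has to be computed from the votes. This can be done in polynomial time for trees~\cite{Demange,Trick,PYCE}, cycles~\cite{PL}, and connected graphs with at most one cycle~\cite{EST}. Minimizing the number of edges or the maximum degree is NP-hard~\cite{EST}; the former problem also arises in network construction~\cite{HJR}.

Rong, Li, and Yang~\cite{RLY} observed that these orderings are the outputs of generic search (GS). They proposed to model voters by six more specific procedures: breadth-first and depth-first search (BFS, DFS), their lexicographic versions (LexBFS, LexDFS), maximum cardinality search (MCS), and maximal neighborhood search (MNS). They extended both hardness results to all six, and gave a polynomial-time algorithm for finding tree supports under DFS.

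Thus the known algorithms cover trees and graphs very close to them. The standard next step is bounded treewidth, which leads to the following question.
\begin{quote}
\textit{If a profile comes from searching a graph of small treewidth, can we find a graph of small treewidth that explains it?}
\end{quote}
For a given graph and fixed $k$, treewidth at most $k$ can be tested in linear time~\cite{Bodlaender}. The difficulty lies in choosing the graph.

The closest earlier work concerns hypergraphs, where every hyperedge must induce a connected subgraph. Conitzer, Derryberry, and Sandholm~\cite{CDS} showed that a combinatorial auction can be cleared in polynomial time given such an \emph{item graph} of bounded treewidth. They asked whether one can be constructed efficiently. Gottlob and Greco~\cite{GG} proved that the exact problem is NP-hard for treewidth three. Exact hardness leaves room for an algorithm returning width $f(k)$, which would be enough for that application.

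\subsection{Our Contributions}
Let $\tw_{\cS}(\Pi)$ be the least treewidth of a support of a profile $\Pi$ under a search $\cS$. Let $n$ and $m$ be the numbers of candidates and voters.

For GS we determine the approximation threshold. If $\tw_{\rm GS}(\Pi)\le k$, then a support of treewidth $O(k\log n/\log\log n)$ can be found in time $n^{k+O(1)}m$ (Theorem~\ref{thm-alg}). For every fixed $k\ge2$, this width is optimal up to an absolute constant factor under the Exponential Time Hypothesis (ETH), and reaching any constant width is NP-hard (Theorem~\ref{thm-gs}). The case $k=1$ is solved exactly by Trick's algorithm~\cite{Trick}. Our algorithm works for all hypergraphs, and our lower bound uses only hypergraphs of prefixes. Hence item graphs have the same threshold, and no width $f(k)$ can be guaranteed unless $\mathrm{P}=\mathrm{NP}$. For unrestricted $k$, we give an $O(\log^3 n\log(nm))$-approximation running in expected polynomial time (Theorem~\ref{thm-polylog}).

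For each of the six other searches, it is NP-hard to distinguish constant treewidth from treewidth above $n^{1-\varepsilon}$ (Theorems~\ref{thm-bfs}--\ref{thm-dfs}). The constant is two for BFS, LexBFS, MCS and MNS. For DFS and LexDFS it is an absolute constant $k_0$, which we have not optimized. Table~\ref{tab} collects the bounds. The question in~\cite{RLY} about BFS supports that are trees is not addressed here.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Search & Fixed $k$ & Width reached & Width out of reach\\
\midrule
GS & $k\ge2$ & $O(k\log n/\log\log n)$ & $\delta k\log n/\log\log n$ (ETH)\\
BFS, LexBFS, MCS, MNS & $k\ge2$ & $n-1$ (trivial) & $n^{1-\varepsilon}$ ($\mathrm{P}\ne\mathrm{NP}$)\\
DFS, LexDFS & $k\ge k_0$ & $n-1$ (trivial) & $n^{1-\varepsilon}$ ($\mathrm{P}\ne\mathrm{NP}$)\\
\bottomrule
\end{tabular}
\caption{Computing a support and a tree decomposition of it in polynomial time, given that $\tw_{\cS}(\Pi)\le k$. Here $\delta>0$ is an absolute constant and $\varepsilon>0$ is arbitrary.}
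\label{tab}
\end{table}

\subsection{Motivation}
Few edges and small degree do not imply small separators, as cubic expanders show. Treewidth measures this property directly. It describes candidates that fall into groups, with voters moving between groups only through a few intermediate candidates. It is also the parameter on which dynamic programming depends.

For algorithmic purposes an approximately optimal support is often enough, and the precise loss matters. For fixed $k$, an algorithm with running time $2^{O(w\log w)}\operatorname{poly}(n,m)$ on width $w$ remains polynomial on the supports that we compute for GS. Width $O(k\log n)$ would not give this guarantee. Our lower bounds show that assuming a more specific search destroys all guarantees of this kind.

\section{Preliminaries}
We write $[i]=\{1,\dots,i\}$ and $\log=\log_2$. A set written inside an ordering stands for its elements in an arbitrary fixed order. We use ETH in the form that \textsc{3-Sat} with $s$ clauses has no $2^{o(s)}$-time algorithm~\cite{IPZ}.

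\subsection{Graphs}
A \emph{tree decomposition} of $G$ is a tree whose nodes carry vertex sets, called \emph{bags}. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The \emph{width} is the largest bag size minus one, and $\tw(G)$ is the least possible width.

We use the following standard facts. Taking minors does not increase treewidth, $\tw(K_t)=t-1$, and outerplanar graphs have treewidth at most two. If the vertices can be deleted one by one so that the remaining neighbors of each form a clique of size at most $k$, then $\tw(G)\le k$. Let $Q_d$ denote the $d$-dimensional hypercube.

\begin{lemma}\label{lem-tw}
\begin{enumerate}[(1)]
\item If $\tw(G)\le k$ and $Z\subseteq V(G)$, then there is a set $S$ of at most $k+1$ vertices such that each component of $G-S$ has at most $|Z|/2$ vertices of $Z$~\cite{RS}.
\item $\tw(Q_d)=\Theta(2^d/\sqrt d)$~\cite{CK06}.
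\end{enumerate}
\end{lemma}

\subsection{Graph Search Paradigms}
A search of a connected graph starts at any vertex. For an unvisited vertex $v$, let $\lambda(v)$ be the set of positions of its visited neighbors. The next vertex $v$ must have $\lambda(v)\ne\emptyset$, and GS requires nothing more. Among such vertices,
\begin{itemize}
\item BFS minimizes $\min\lambda(v)$, and DFS maximizes $\max\lambda(v)$;
\item MCS maximizes $|\lambda(v)|$, and MNS takes $\lambda(v)$ maximal under inclusion;
\item LexBFS (respectively, LexDFS) requires that the smallest (respectively, largest) element of $\lambda(v)\triangle\lambda(v')$ lie in $\lambda(v)$, for every unvisited $v'$ with $\lambda(v')\ne\lambda(v)$.
\end{itemize}
Ties are broken arbitrarily. A possible output of a search $\cS$ is an \emph{$\cS$-ordering}. All its prefixes are connected; in particular, its first two vertices are adjacent. We write $u<_\sigma v$ if $u$ precedes $v$ in $\sigma$. The next lemma follows from the definitions and is contained in the characterizations of Corneil and Krueger~\cite{CK08}.

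\begin{lemma}\label{lem-search}
LexBFS-, LexDFS- and MCS-orderings are BFS-, DFS- and MNS-orderings, respectively. Moreover:
\begin{enumerate}
\item[\textnormal{(B)}] If $\sigma$ is a BFS-ordering, $a<_\sigma b<_\sigma c$ and $ac$ is an edge, then $b$ has a neighbor $v\le_\sigma a$.
\item[\textnormal{(D)}] If $\sigma$ is a DFS-ordering, $a<_\sigma b<_\sigma c$ and $ac$ is an edge, then $b$ has a neighbor $v$ with $a\le_\sigma v<_\sigma b$.
\item[\textnormal{(M)}] If the first two vertices of an MNS-ordering have a common neighbor, then the third vertex is adjacent to both.
\end{enumerate}
\end{lemma}

\subsection{Problem Definitions}
A \emph{profile} $\Pi$ is a set of $m$ orderings of an $n$-element set $V$. An \emph{$\cS$-support} of $\Pi$ is a connected graph on $V$ of which all members of $\Pi$ are $\cS$-orderings. The complete graph is always one. In the following promise problem, $w$ may depend on $n$.

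\begin{center}\small
\begin{tabular}{ll}
\toprule
\multicolumn{2}{l}{\gap{$\cS$}{k}{w}}\\
\midrule
\textbf{Input:} & A profile $\Pi$ with $\tw_{\cS}(\Pi)\le k$ or $\tw_{\cS}(\Pi)>w$.\\
\textbf{Question:} & Is $\tw_{\cS}(\Pi)\le k$?\\
\bottomrule
\end{tabular}
\end{center}

A \emph{support} of a hypergraph $\cH$ is a graph on the same vertices in which each hyperedge induces a connected subgraph. Hyperedges are nonempty. We write $\tw_{\rm sup}(\cH)$ for the least treewidth of a support. The GS-supports of $\Pi$ are exactly the supports of the hypergraph formed by the at most $nm$ prefixes of its orderings.

\section{Hardness of Single-Peakedness on Graphs with Bounded Treewidth}

\noindent\textbf{Outline of the Reductions.}
We reduce from \textsc{3-Sat}. We first turn a formula into demands, each asking a vertex to have a neighbor in a small set. A forest meets all demands if the formula is satisfiable, and otherwise meeting them all creates a prescribed minor. Under BFS and MNS, orderings can enforce the demands directly. Under GS they cannot. There we nest copies of the demands so that missing one demand at every level also creates a large clique minor. DFS needs a separate encoding along a path.

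Two devices come from earlier work. We force an edge by placing its ends first in an ordering~\cite{EST,RLY}. We also use sets of pendant vertices that become cliques if one of them gains a neighbor, as in the BFS reduction of~\cite{RLY}.

\medskip\noindent\textbf{Global Notations and Assumptions.}
Let $\varphi$ be a formula with $s$ clauses of three literals each, and let $U$ be the set of its $3s$ literal occurrences. Let $\cF_1$ consist of the triples that form clauses, and let $\cF_2$ consist of the pairs of complementary occurrences. Put $N=|U|+|\cF_1|+|\cF_2|=O(s^2)$. By repeating clauses, we may take $s$ larger than any given constant. A set \emph{hits} a family if it intersects each member.

\begin{lemma}\label{lem-sat}
If $\varphi$ is satisfiable, then $U$ has a partition $(U_1,U_2)$ such that $U_c$ hits $\cF_c$ for $c\in[2]$, and $U_1$ has exactly one element of each clause. If $\varphi$ is unsatisfiable, then every set hitting $\cF_1$ intersects every set hitting $\cF_2$.
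\end{lemma}
\begin{proof}
For the first part, let $U_1$ contain one true occurrence from each clause. For the second, suppose that disjoint sets $U_1,U_2$ hit $\cF_1,\cF_2$. Then $U_1$ contains no complementary pair, and making its literals true satisfies $\varphi$.
\end{proof}

Let $\Gamma$ be a graph, with every edge written as an ordered pair $z=(z_1,z_2)$. Put $A=V(\Gamma)$ and $X=E(\Gamma)\times U$. For each edge $z$, each $c\in[2]$ and each $F\in\cF_c$, create a \emph{demand} $y$ with
\[a_y=z_c,\qquad b_y=z_{3-c},\qquad X_y=\{z\}\times F.\]
Let $Y$ be the set of demands. A graph on $A\cup X$ \emph{meets} $y$ if $a_y$ has a neighbor in $X_y\cup\{b_y\}$.

\begin{lemma}\label{lem-demand}
\begin{enumerate}[(1)]
\item If $\varphi$ is satisfiable, there is a forest $\Lambda$ on $A\cup X$, with all edges between $A$ and $X$, in which each vertex of $X$ has degree one. For every $y\in Y$, the neighbors of $X_y$ lie in $\{a_y,b_y\}$, and $a_y$ has a neighbor $x_y\in X_y$. This neighbor is unique if $|X_y|=3$.
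\item If $\varphi$ is unsatisfiable, every graph on $A\cup X$ meeting all demands has $\Gamma$ as a minor.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Take the partition of Lemma~\ref{lem-sat}, and join $(z,u)$ to $z_c$ when $u\in U_c$.

(2) Let $z$ be an edge of $\Gamma$ whose ends are nonadjacent in the given graph. For $c\in[2]$, the set of all $u$ with $(z,u)$ adjacent to $z_c$ hits $\cF_c$. These two sets intersect, so $z_1$ and $z_2$ have a common neighbor $(z,u)$. Different edges $z$ yield different such vertices. Hence the graph contains a subdivision of $\Gamma$.
\end{proof}

\subsection{Generic Search}

\begin{theorem}\label{thm-gs}
There is an absolute constant $\delta>0$ such that the following hold for every fixed $k\ge2$.
\begin{enumerate}[(1)]
\item \gap{GS}{k}{w} is NP-hard for every constant $w\ge k$.
\item Under ETH, \gap{GS}{k}{\delta k\log n/\log\log n} has no polynomial-time algorithm.
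\end{enumerate}
\end{theorem}

\begin{proof}
Let $r=\lfloor k/2\rfloor$, let $t\ge2$ be chosen later, and put $D=2t-1$. We use the demands for $\Gamma=K_{rt}$.

For each word $\omega$ of length less than $D$ over the alphabet $Y$, create a \emph{pool}. It consists of \emph{$A$-vertices} $(\omega,a,\mu)$ for $a\in A$ and $\mu\in[r]$, and \emph{$X$-vertices} $(\omega,x)$ for $x\in X$. Create $r$ further $A$-vertices $\rho_1,\dots,\rho_r$. Two $A$-vertices are \emph{clones} if they differ only in the index from $[r]$. Every pool has $r$ \emph{anchors}. The $\mu$-th anchor is $\rho_\mu$ for the empty word, and $(\omega,a_y,\mu)$ for the word $\omega y$.

Let $G_0$ be the graph on the $A$-vertices in which clones are adjacent and every anchor of a pool is adjacent to all $A$-vertices of that pool. It is connected. Let $S(\omega,\mu)$ be the sequence that starts with the $\mu$-th anchor of pool $\omega$ and continues with the vertices $(\omega,a,\mu)$, $a\in A$. Fix some $a^*\in A$. The profile $\Pi$ has one ordering for each of the following prefixes.
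\begin{enumerate}[(i)]
\item $(v,v')$, for each edge $vv'$ of $G_0$.
\item For each word $y_1\cdots y_{D-1}$, write $\omega_i=y_1\cdots y_{i-1}$ for $i\in[D]$, and $X_i=\{\omega_i\}\times X_{y_i}$ for $i\in[D-1]$. For all $1\le i<j\le D$ and $\mu,\nu\in[r]$, take
\[\bigl(S(\omega_i,\mu),\ X_i,\ X_{i+1},\ \dots,\ X_{j-1},\ (\omega_j,a^*,\nu)\bigr).\]
\end{enumerate}
To complete a prefix, append the missing $A$-vertices so that each has an earlier neighbor in $G_0$. Then append the missing $X$-vertices. The size of $\Pi$ and the time to construct it are $(rtN)^{O(t)}$.

$(\Rightarrow)$ Suppose that $\varphi$ is satisfiable. Extend $G_0$ to a graph $G$ as follows. Join $(\omega,x)$ to all $(\omega,a,\mu)$ whenever $ax\in E(\Lambda)$. For every pool $\omega y$, join $(\omega,x_y)$ to all vertices of that pool.

Consider a prefix of type (ii). The vertices of $S(\omega_i,\mu)$ after the first are adjacent to the first. Every vertex of $X_i$ has a neighbor in $S(\omega_i,\mu)$. Each $X_\ell$ contains $(\omega_\ell,x_{y_\ell})$, which is adjacent to the whole pool $\omega_{\ell+1}$. So each vertex of the prefix except the first has an earlier neighbor. The same holds in type (i) and in the completions, since every $X$-vertex is adjacent to an $A$-vertex. Thus $G$ is a GS-support.

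Now delete the pools by decreasing word length, removing first the $X$-vertices and then the $A$-vertices of each. When an $X$-vertex of pool $\omega y$ is deleted, its neighbors are $r$ mutual clones and $(\omega,x_y)$. When an $A$-vertex is deleted, its neighbors are at most $r-1$ of its clones, the $r$ anchors, and $(\omega,x_y)$. Both sets are cliques of size at most $2r$; for the second we use $a_yx_y\in E(\Lambda)$. The pool of the empty word is handled in the same way, without $(\omega,x_y)$, and leaves the clique $\{\rho_1,\dots,\rho_r\}$. Hence $\tw(G)\le2r\le k$.

$(\Leftarrow)$ Suppose that $\varphi$ is unsatisfiable, and let $G$ be any GS-support. By (i), it contains $G_0$. We show that $G$ has a $K_{rt}$ minor. Assume that it does not.

\begin{claim}\label{cl-miss}
For each word $\omega$ of length at most $D-2$, there is $y\in Y$ such that no edge of $G$ joins $\{\omega\}\times X_y$ to an $A$-vertex of a pool whose word starts with $\omega y$.
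\end{claim}
\begin{proof}
For $a\in A$, let $C_a$ consist of the vertices $(\omega,a,\mu)$, $\mu\in[r]$, and the $A$-vertices of all pools whose word starts with $\omega y$ for some $y$ with $a_y=a$. These sets are disjoint, and each is connected in $G_0$. Contract $C_a$ to a vertex named $a$, rename $(\omega,x)$ as $x$, and delete everything else. The resulting graph on $A\cup X$ has no $K_{rt}$ minor. By Lemma~\ref{lem-demand}(2), it fails to meet some demand $y$, and this $y$ is as required.
\end{proof}

Starting from the empty word, use Claim~\ref{cl-miss} to choose $y_1,\dots,y_{D-1}$ in turn. Consider the prefixes of type (ii) for this word. The vertex $(\omega_j,a^*,\nu)$ has an earlier neighbor, but it has none in $X_i\cup\dots\cup X_{j-1}$. So it has one in $S(\omega_i,\mu)$. Therefore an edge joins $S(\omega_i,\mu)$ and $S(\omega_j,\nu)$ whenever $i<j$. For $i=j$ and $\mu\ne\nu$, clones provide such an edge. The $rt$ sets $S(\omega_i,\mu)$ with $i$ odd are disjoint and connected. They form a $K_{rt}$ minor, a contradiction. Hence $\tw_{\rm GS}(\Pi)\ge rt-1$.

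For (1), take a constant $t\ge w+2$. The reduction is then polynomial.

For (2), take $t=\lceil\sqrt s\,\rceil$ and assume $s\ge r$. The construction takes time at most $2^{C\sqrt s\log s}$ for an absolute constant $C\ge1$, and this also bounds $n$ and $m$. As $x/\log x$ is increasing for $x\ge4$, we get $\log n/\log\log n\le2Ct$. Since $r\ge k/3$,
\[rt-1\ \ge\ \frac{kt}{6}\ \ge\ \frac{k}{12C}\cdot\frac{\log n}{\log\log n}.\]
With $\delta=1/(13C)$, a polynomial-time algorithm for the gap problem would decide $\varphi$ in time $2^{O(\sqrt s\log s)}$, contrary to ETH.
\end{proof}

\subsection{The Six Refined Searches}
The remaining three reductions share their last step.

\begin{lemma}\label{lem-cube}
Suppose that, from $\varphi$ and $d\ge1$, one can construct in time $(N2^d)^{O(1)}$ a profile $\Pi$ with $n=O(Nd2^d)$ and the following properties. If $\varphi$ is satisfiable, then $\tw_{\cS}(\Pi)\le k$. Otherwise, every $\cS$-support has a $Q_d$ minor. Then \gap{$\cS$}{k}{n^{1-\varepsilon}} is NP-hard for each fixed $\varepsilon\in(0,1)$.
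\end{lemma}
\begin{proof}
Take $d=\lceil(2/\varepsilon)\log N\rceil$. The construction is polynomial, and $n^{1-\varepsilon}=O(d\,2^{(1-\varepsilon/2)d})$. For large $N$ this is less than $\tw(Q_d)$, by Lemma~\ref{lem-tw}(2).
\end{proof}

In each reduction, a satisfiable formula yields a support for the more restrictive of two searches. For an unsatisfiable formula, we analyze supports for the less restrictive one. By Lemma~\ref{lem-search}, this proves the result for both. Note that a clique of size $2^d$ contains $Q_d$.

\begin{theorem}\label{thm-bfs}
For $\cS\in\{\mathrm{BFS},\mathrm{LexBFS}\}$ and every $\varepsilon\in(0,1)$, \gap{$\cS$}{2}{n^{1-\varepsilon}} is NP-hard.
\end{theorem}

\begin{proof}
Use the demands for $\Gamma=Q_d$. The candidates are those in $A\cup X$, three vertices $h,g_1,g_2$, a set $P=\{p_a:a\in A\}$, and two sets $L_1,L_2$ of size $2^d$. We order $P$ in the same way as $A$, and subsets inherit these orders. The profile consists of the following orderings.
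\begin{enumerate}[(i)]
\item For $i\in[2]$ and distinct $l,l'\in L_i$:
\[(l,\ g_i,\ l',\ L_i\setminus\{l,l'\},\ h,\ g_{3-i},\ P,\ X,\ L_{3-i},\ A).\]
\item $(h,\ g_1,\ g_2,\ P,\ X,\ L_1,\ L_2,\ A)$.
\item For $b\in A$:
\[(h,\ p_b,\ g_1,\ g_2,\ P\setminus\{p_b\},\ X,\ b,\ L_1,\ L_2,\ A\setminus\{b\}).\]
\item For $y\in Y$, with $a=a_y$ and $b=b_y$:
\[(h,\ p_b,\ X_y,\ g_1,\ g_2,\ P\setminus\{p_b\},\ X\setminus X_y,\ b,\ a,\ L_1,\ L_2,\ A\setminus\{a,b\}).\]
\end{enumerate}

$(\Rightarrow)$ Let $\varphi$ be satisfiable. Starting from $\Lambda$, join each $p_a$ to $a$, join $g_i$ to all of $L_i$, and join $h$ to all of $W=\{g_1,g_2\}\cup P\cup X$. The resulting graph $G$ is connected, and $G-h$ is a forest. So $\tw(G)\le2$.

Both $W$ and $W'=A\cup L_1\cup L_2$ are independent. Starting at $h$, LexBFS may therefore visit $W$ in any order. It then visits $W'$ in the order of earliest neighbors. Two vertices of $W'$ share an earliest neighbor only if they lie in the same $L_i$, and then they are tied. Orderings (ii)--(iv) have this form. In (iv), this is because $a$ has a neighbor in $X_y$ and no vertex of $A\setminus\{a,b\}$ does. In (i), the unvisited neighbors of $g_i$ are tied, and after $h$ the previous argument applies. Hence $G$ is a LexBFS-support.

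$(\Leftarrow)$ Let $\varphi$ be unsatisfiable and let $G$ be a BFS-support. By (i), $g_i$ is adjacent to all of $L_i$. Suppose that some $l\in L_i$ has another neighbor. Then (i) and (B) make $l$ adjacent to every other $l'\in L_i$. The same reasoning now applies to every $l'$, so $L_i$ is a clique and we are done.

Assume therefore that $g_i$ is the only neighbor of each vertex of $L_i$. In (ii), $A$ follows $L_2$, so by (B) no vertex of $A$ is adjacent to $h$ or $g_1$. In (iii), $b$ lies between $g_1$ and $L_1$. By (B), it has a neighbor in $\{h,p_b,g_1\}$, which must be $p_b$. Likewise, by (iv), $a_y$ has a neighbor in $\{p_{b_y}\}\cup X_y$. Contract every edge $p_bb$ to $b$. The graph induced on $A\cup X$ now meets all demands, so it has a $Q_d$ minor by Lemma~\ref{lem-demand}(2). Lemma~\ref{lem-cube} completes the proof.
\end{proof}

\begin{theorem}\label{thm-mcs}
For $\cS\in\{\mathrm{MCS},\mathrm{MNS}\}$ and every $\varepsilon\in(0,1)$, \gap{$\cS$}{2}{n^{1-\varepsilon}} is NP-hard.
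\end{theorem}

\begin{proof}
Again let $\Gamma=Q_d$. The candidates are a vertex $h$ and, for each $v\in A\cup X$, the two vertices $v$ and $p_v$. For a set $W$, let $\langle W\rangle$ be the concatenation of the pairs $(p_v,v)$, $v\in W$. We use the following prefixes.
\begin{enumerate}[(i)]
\item $(v,\ p_v,\ h)$, for $v\in A\cup X$.
\item $(p_a,\ h,\ p_{a'},\ a,\ a')$, for distinct $a,a'\in A$.
\item $(h,\ p_{b_y},\ b_y,\ \langle X_y\rangle,\ a_y,\ p_{a_y})$, for $y\in Y$.
\end{enumerate}
Each is completed by $(\langle A'\rangle,\langle X'\rangle)$, where $A'\subseteq A$ and $X'\subseteq X$ consist of the vertices not yet listed.

$(\Rightarrow)$ Let $\varphi$ be satisfiable. Obtain $G$ from $\Lambda$ by adding the edges $hp_v$ and $p_vv$ for all $v\in A\cup X$. Then $G$ is connected and $G-h$ is a forest, so $\tw(G)\le2$. In each ordering, every vertex except the first has an earlier neighbor. To verify MCS, it is enough to show that a vertex is visited immediately once it has two visited neighbors.
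\begin{itemize}
\item A vertex $p_v$ follows both its neighbors only when it is $p_{a_y}$ in (iii). It then directly follows $a_y$.
\item A vertex $x\in X$ is first or directly follows $p_x$, and it has only one other neighbor.
\item In (iii), $a_y$ has two earlier neighbors only if $|X_y|=2$. It then directly follows the second.
\item In (ii), $a$ and $a'$ have one earlier neighbor each. In all remaining cases, a vertex $a\in A$ is first or directly follows $p_a$, and it has at most one earlier neighbor in $X$.
\end{itemize}
Thus $G$ is an MCS-support.

$(\Leftarrow)$ Let $\varphi$ be unsatisfiable and let $G$ be an MNS-support. By (i) and (ii), it contains all edges $vp_v$ and all edges $p_ah$ with $a\in A$.

Suppose that some $a\in A$ is adjacent to $h$. Then $p_a$ and $h$ have a common neighbor. By (ii) and (M), $p_a$ is adjacent to $p_{a'}$ for every other $a'\in A$. Now $p_{a'}$ and $h$ have the common neighbor $p_a$, so the same argument applies to $a'$. Hence $\{p_a:a\in A\}$ is a clique of size $2^d$, and we are done.

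Otherwise, by (iii), each $a_y$ is adjacent to $v$ or $p_v$ for some $v\in X_y\cup\{b_y\}$. Deleting $h$ and contracting all edges $vp_v$ gives a graph that meets every demand. Lemmas~\ref{lem-demand}(2) and~\ref{lem-cube} finish the proof.
\end{proof}

For depth-first search, we arrange that the search follows a long path and postpones the vertices whose neighbors depend on the assignment. The order in which it collects these vertices while backtracking will encode implications between edges.

\begin{theorem}\label{thm-dfs}
There is an absolute constant $k_0$ such that, for $\cS\in\{\mathrm{DFS},\mathrm{LexDFS}\}$ and every $\varepsilon\in(0,1)$, \gap{$\cS$}{k_0}{n^{1-\varepsilon}} is NP-hard.
\end{theorem}

\begin{proof}
Let $P$ be a directed path divided into \emph{blocks} of eight consecutive vertices. It begins with blocks $[u,j,w]$ for $u\in U$, $0\le j\le d$ and $w\in\{0,1\}^d$, in lexicographic order of $(u,j,w)$. Then comes one block for each $F\in\cF_1\cup\cF_2$, and then a final block. Write $w^j$ for $w$ with its $j$-th bit flipped.

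\emph{Selectors and rules.} A \emph{selector} $f$ has a \emph{home} $q(f)\in P$ and a set $O(f)$ of \emph{options}, which precede $q(f)$ on $P$. Put $Z(f)=O(f)\cup\{q(f)\}$. We create the following selectors.
\begin{itemize}
\item For all $u$, $j\in[d]$, $w$ and $w'\in\{w,w^j\}$, a \emph{chord} with one option in $[u,j-1,w]$ and its home in $[u,j,w']$. Its \emph{type} is $(u,c)$, where $c\in[2]$ and $c\equiv j\pmod 2$.
\item For each $F\in\cF_1\cup\cF_2$, a selector $f_F$ with options $o_{F,u}$, $u\in F$. Its options and home lie in the block of $F$.
\item A selector $f_0$ without options, whose home $q_0$ lies in the final block.
\end{itemize}
Each block supplies at most four homes and options. Using only even positions, we make the sets $Z(f)$ disjoint, with no two vertices of their union consecutive on $P$.

A \emph{rule} $(f',x)\Rightarrow(f,Z')$ has $f\ne f'$, $x\in Z(f')$ and $Z'\subseteq Z(f)$. It asks that $f$ have a neighbor in $Z'$ if $f'$ is adjacent to $x$. Our rules are:
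\begin{enumerate}[(a)]
\item $(f_0,q_0)\Rightarrow(f,\{q(f)\})$, for each chord $f$;
\item $(f_0,q_0)\Rightarrow(f_F,O(f_F))$, for each $F\in\cF_1\cup\cF_2$;
\item $(f_F,o_{F,u})\Rightarrow(f,O(f))$, for $c\in[2]$, $F\in\cF_c$, $u\in F$ and each chord $f$ of type $(u,c)$.
\end{enumerate}

\emph{Candidates.} Extend $P$ to a digraph $R$ by adding fourteen \emph{hubs}, each joined in both directions to every other vertex. Two hubs are named $g_1,g_2$, and the other twelve are \emph{ordinary}. The candidates are the vertices of the following graph $G_0$.
\begin{itemize}
\item For each vertex $v$ of $R$, there is a triangle $T(v)=\{v^-,v,v^+\}$.
\item For each arc $(v,v')$, there is a \emph{connector} $\gamma(v,v')$ adjacent to $v^+$ and $(v')^-$.
\item Each selector $f$ is a vertex adjacent to $q(f)$.
\item For $i\in[2]$, there is a set $L_i$ of $2^d$ \emph{leaves} adjacent to $g_i^-$. We call $g_i$ their home.
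\end{itemize}
There are $O(Nd2^d)$ candidates.

\emph{Orderings.} A \emph{plan} is obtained from the sequence $(g_1,g_2,P)$ by moving a few vertices to the front or to the back. We use these plans.
\begin{enumerate}[(i)]
\item For $i\in[2]$ and each ordered pair of distinct $l,l'\in L_i$, the plan starting with $g_i$.
\item For each selector $f$ and $i\in[2]$, the plan starting with $(Z(f),g_i)$.
\item For each arc $(v,v')$ of $P$, the plan starting with $(v,v',Z(f)\setminus\{v,v'\})$. Here $f$ is the unique selector with $Z(f)\cap\{v,v'\}\ne\emptyset$. If there is none, the plan starts with $(v,v')$.
\item For each rule $(f',x)\Rightarrow(f,Z')$, the plan ending with
\[(Z(f')\setminus\{x\},\ Z(f)\setminus Z',\ x,\ Z').\]
\end{enumerate}
A plan moves at most six vertices of $P$, so at most twelve of its consecutive pairs are not arcs of $R$. Insert a distinct ordinary hub into each such pair, and put the unused hubs at the end. This gives a Hamiltonian path of $R$, the \emph{route}. In (ii), at most three hubs are inserted before $g_i$. We choose them disjointly for $i=1$ and $i=2$.

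The ordering of a plan processes the vertices $v$ of the route in turn, listing:
\begin{enumerate}[(1)]
\item $v^-$;
\item the unlisted connectors $\gamma(v',v)$ with $v'$ already processed, latest $v'$ first;
\item $v$ and then $v^+$;
\item the connectors $\gamma(v,v')$ with $v'$ already processed, latest $v'$ first;
\item the connector from $v$ to the next vertex of the route, if there is one.
\end{enumerate}
This lists all triangles and connectors. The selectors and leaves follow, in decreasing order of the positions of their homes on the route. There are two exceptions. In (i), $L_i$ is listed directly after the first vertex $g_i^-$, starting with $l,l'$. In (iv), where $f$ and $f'$ are the first two selectors, $f$ always precedes $f'$.

$(\Rightarrow)$ Let $\varphi$ be satisfiable, with $(U_1,U_2)$ as in Lemma~\ref{lem-sat}. Extend $G_0$ to $G$ as follows. For $F\in\cF_c$, join $f_F$ to $o_{F,u}$ for one $u\in F\cap U_c$. Join every chord of type $(u,c)$ with $u\in U_c$ to its option. Then all rules hold in $G$.

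\begin{claim}
$G$ is a LexDFS-support.
\end{claim}
\begin{proof}
In Step (1), $v^-$ is first or is the only unvisited neighbor of the preceding connector. The connectors of Step (2) are exactly the unvisited neighbors of $v^-$ with a second visited neighbor. LexDFS takes them in the stated order, and visiting them changes no label of an unvisited vertex. The remaining neighbors of $v^-$ are tied, so $v$ may come next. For the same reason, the early leaves in (i) are allowed.

After $v$, its unvisited neighbors are $v^+$ and possibly one selector. The selector has no visited neighbor later than $v^-$ except $v$, and it is not adjacent to $v^-$. So $v^+$ is preferred. Steps (4) and (5) are justified in the same way as Step (2) and the choice of $v$.

Selectors and leaves form an independent set, and LexDFS visits them in decreasing order of their latest neighbors. Only leaves of the same $L_i$ share a neighbor, and they are tied. If a selector is not named in the plan, its latest neighbor is its home. In (ii) and (iii), all of $Z(f)$ precedes all other homes, so $f$ is correctly last. In (iv), $Z(f)\cup Z(f')$ follows all other homes, so $f$ and $f'$ come first. If $f'$ is adjacent to $x$, then $f$ has a neighbor in $Z'$, which follows all of $Z(f')$. Otherwise, all of $Z(f)$ follows the neighbors of $f'$. In both cases $f$ precedes $f'$.
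\end{proof}

\begin{claim}
The treewidth of $G$ is at most an absolute constant $k_0$.
\end{claim}
\begin{proof}
Delete the 42 vertices of the hub triangles, and discard the leaves and connectors that become isolated. Assign each remaining vertex to a block: a triangle to the block of its vertex, a connector to the block of one of its ends in $P$, and a selector to the block of its home. Each block receives $O(1)$ vertices.

For $u\in U_c$ and $j\in[d]$ with $j\equiv c\pmod2$, merge the blocks
\[[u,j-1,w],\quad [u,j-1,w^j],\quad [u,j,w],\quad [u,j,w^j]\]
into a \emph{cell}. These groups are disjoint, and every other block is a cell by itself. All edges at selectors lie within cells. Hence adjacencies between cells arise only from $P$.

Order the cells by first appearance on $P$. For a merged pair of layers $j-1,j$, they are indexed lexicographically by $(\alpha,\beta)\in\{0,1\}^{j-1}\times\{0,1\}^{d-j}$. In each of the two layers, $P$ runs twice through the cells with a given $\alpha$ and then proceeds to the next $\alpha$. So an adjacency between nonconsecutive cells joins either the first and last cells with some $\alpha$, or the first and last cells of the pair of layers. No two such adjacencies cross. The graph of cells is therefore outerplanar.

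Take a tree decomposition of it of width at most two. Replace each cell by its $O(1)$ vertices, and add the hub triangles to all bags. Each discarded vertex is covered by one more bag, consisting of it and the hub triangles.
\end{proof}

$(\Leftarrow)$ Let $\varphi$ be unsatisfiable and let $G$ be any DFS-support. The orderings (i) start with $(g_i^-,l,l')$. If $l$ has a neighbor other than $g_i^-$, then (D) makes it adjacent to every other $l'\in L_i$. Repeating the argument shows that $L_i$ is a clique, and we are done. Assume from now on that $g_i^-$ is the only neighbor of each vertex of $L_i$.

\begin{claim}\label{cl-confine}
All neighbors of a selector $f$ lie in $\bigcup_{v\in Z(f)}T(v)$.
\end{claim}
\begin{proof}
The ordering (ii) for $f$ and $i$ ends with $(L_i,f)$, and $f$ has no neighbor in $L_i$. If $f$ had a neighbor strictly between $g_i^-$ and $L_i$, then (D) would give a vertex of $L_i$ a second neighbor. So all neighbors of $f$ lie in the prefix ending at $g_i^-$. The prefixes for $i=1$ and $i=2$ involve disjoint sets of hubs, and no arc joins two vertices of $Z(f)$. They therefore share only the triangles of $Z(f)$.
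\end{proof}

Say that a selector \emph{touches} $v$ if it has a neighbor in $T(v)$. Consider a rule $(f',x)\Rightarrow(f,Z')$ in which $f'$ touches $x$. In its ordering (iv), $f$ lies between $T(x)$ and $f'$. By (D), $f$ has a neighbor that does not precede $x^-$. By Claim~\ref{cl-confine}, $f$ then touches a vertex of $Z'$. Thus all rules hold with touching in place of adjacency.

As $G$ is connected, $f_0$ touches $q_0$. By rules (b), for $c\in[2]$ the set
\[\{u: f_F\text{ touches }o_{F,u}\text{ for some }F\in\cF_c\text{ containing }u\}\]
hits $\cF_c$. By Lemma~\ref{lem-sat}, some $u$ lies in both sets. By rules (a) and (c), every chord of type $(u,1)$ or $(u,2)$ touches both its home and its option.

For an arc $(v,v')$ of $P$, the ordering (iii) starts with $(v^-,v,v^+,\gamma(v,v'),(v')^-)$. Hence $T(v)\cup\{\gamma(v,v')\}$ is connected and adjacent to $T(v')$. We may therefore contract the union of these sets over a block $[u,j,w]$ to one vertex. For each $w$, the chords with $w'=w$ connect the blocks $[u,0,w],\dots,[u,d,w]$ into one set. The chords with $w'=w^j$ link the sets of $w$ and $w^j$. This is a $Q_d$ minor, and Lemma~\ref{lem-cube} applies.
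\end{proof}

\section{Approximation Algorithms for Generic Search}
Throughout this section, $\cH$ is a hypergraph with vertex set $V$, with $n=|V|$ vertices and $M\ge1$ hyperedges. We let $k\ge1$ and $\kappa=k+1$. For $Q\subseteq V$, let $\cH[Q]$ be the hypergraph on $Q$ formed by the hyperedges contained in $Q$. Restricting a support to $Q$ shows that $\tw_{\rm sup}(\cH[Q])\le\tw_{\rm sup}(\cH)$.

\paragraph{Algorithm outline.}
Balanced separators can be found without knowing a support. Joining a separator to all other vertices and recursing gives width $O(k\log n)$, as for elimination trees of graphs~\cite{BGHK}. To improve this, we divide $V$ into regions that are $t$ times smaller, each entered through only $O(k)$ vertices. The recursion then has depth $\log n/\log t$.

We first reduce the sizes of the regions and then their boundaries, following Frederickson's divisions of planar graphs~\cite{Frederickson}. There is an additional difficulty here. A separator for one region may use vertices of other regions and enlarge their boundaries. A potential argument controls this effect.

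\subsection{Cuts and Divisions}
A \emph{cut} is a partition $(V_1,S,V_2)$ of $V$ into possibly empty sets such that $|S|\le\kappa$ and each hyperedge avoiding $S$ lies in $V_1$ or in $V_2$. It \emph{balances} $Z\subseteq V$ if $|V_i\cap Z|\le2|Z|/3$ for $i\in[2]$.

\begin{lemma}\label{lem-cut}
Given $Z\subseteq V$, in time $n^{k+O(1)}M$ one can find a cut balancing $Z$ or conclude that $\tw_{\rm sup}(\cH)>k$.
\end{lemma}
\begin{proof}
Try all sets $S$ with $|S|\le\kappa$, and test whether each connected component of $\cH[V\setminus S]$ has at most $|Z|/2$ vertices of $Z$. If $G$ is a support, each such component lies within a component of $G-S$. By Lemma~\ref{lem-tw}(1), some $S$ passes the test when $\tw_{\rm sup}(\cH)\le k$.

If a component has at least $|Z|/3$ vertices of $Z$, take it as $V_1$. Otherwise, add components to $V_1$ until it has at least $|Z|/3$ vertices of $Z$ or none remain. Let $V_2$ consist of the other components.
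\end{proof}

\begin{definition}
A \emph{division} consists of a \emph{core} $K\subseteq V$ and a list of \emph{regions} $(Q,B)$. The sets $Q$, which may be empty, partition $V\setminus K$. Each \emph{boundary} $B$ is a subset of $K$, and
\begin{equation}\label{eq-div}
\text{every hyperedge that intersects $Q$ lies in $Q$ or intersects $B$.}
\end{equation}
\end{definition}

\begin{splitrule}
Given a region $(Q,B)$ and a cut $(V_1,S,V_2)$ of the whole hypergraph, do the following.
\begin{enumerate}[(1)]
\item Add $S$ to the core.
\item Replace $(Q,B)$ by the two regions $(Q\cap V_i,\ (B\cap V_i)\cup S)$, $i\in[2]$.
\item Replace every other region $(Q',B')$ by $(Q'\setminus S,\ B'\cup(Q'\cap S))$.
\end{enumerate}
\end{splitrule}

\begin{lemma}\label{lem-split}
The Splitting Rule turns a division into a division. Step (2) increases the total size of the boundaries by at most $2\kappa$, and Step (3) by at most $\kappa$.
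\end{lemma}
\begin{proof}
Let a hyperedge $e$ intersect $Q\cap V_i$. If $e$ intersects $S$, then \eqref{eq-div} holds. Otherwise $e\subseteq V_i$. Since $e$ lies in $Q$ or intersects $B$, it then lies in $Q\cap V_i$ or intersects $B\cap V_i$.

Next, let $e$ intersect $Q'\setminus S$ and avoid $B'$. Then $e\subseteq Q'$, so $e$ lies in $Q'\setminus S$ or intersects $Q'\cap S$. The size bounds follow from $|S|\le\kappa$ and the disjointness of the sets $Q'$.
\end{proof}

\begin{lemma}\label{lem-division}
Let $t$ be an integer with $2\le t\le n$, and let $\tau=t\lceil\log_{3/2}t\rceil$. In time $n^{k+O(1)}M$, one can conclude that $\tw_{\rm sup}(\cH)>k$ or find a division with $|K|\le4\kappa\tau$ whose regions all satisfy $|Q|\le n/t$ and $|B|\le9\kappa$.
\end{lemma}
\begin{proof}
Start with an empty core and the region $(V,\emptyset)$. We obtain cuts from Lemma~\ref{lem-cut}, and stop if it reports that $\tw_{\rm sup}(\cH)>k$.

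\emph{First phase.} While some region has $|Q|>n/t$, split it by a cut balancing $Q$. View these splits as a binary tree. A region at depth $j$ has size at most $(2/3)^jn$, so it is split only if $j<\log_{3/2}t$. The regions split at one depth are disjoint and larger than $n/t$, so there are fewer than $t$ of them. The phase thus makes at most $\tau$ splits. By Lemma~\ref{lem-split}, the potential
\[\Phi=\sum_{(Q,B)}\max\{0,\ |B|-4\kappa\}\]
is at most $3\kappa\tau$ when it ends.

\emph{Second phase.} While some region has $b=|B|>9\kappa$, split it by a cut balancing $B$. The two new boundaries have sizes $b_1,b_2$ with
\[b_1+b_2\le b+2\kappa\qquad\text{and}\qquad b_i\le 2b/3+\kappa\le b-2\kappa.\]
Together they contribute
\[\max\{0,\ b_1-4\kappa,\ b_2-4\kappa,\ b_1+b_2-8\kappa\}\le b-6\kappa\]
to $\Phi$, in place of $b-4\kappa$. The contributions of all other regions grow by at most $\kappa$ in total. Hence each split lowers $\Phi$ by at least $\kappa$, and the phase makes at most $3\tau$ splits.

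No set $Q$ ever grows. There are at most $4\tau$ splits in all, each adding at most $\kappa$ vertices to the core.
\end{proof}

\subsection{Putting the Steps Together}

\begin{theorem}\label{thm-alg}
Given $\cH$ and $k\ge1$, in time $n^{k+O(1)}M$ one can conclude that $\tw_{\rm sup}(\cH)>k$ or construct a support with a tree decomposition of width $O(k\log n/\log\log n)$. The hidden constant is absolute. In particular, this holds for GS-supports of a profile, in time $n^{k+O(1)}m$.
\end{theorem}

\begin{proof}
We may assume $n\ge16$. Fix $t=\lceil\sqrt{\log n}\,\rceil$ for the entire recursion, and define $\tau$ as in Lemma~\ref{lem-division}. On a vertex set $W$, initially $V$, proceed as follows.
\begin{enumerate}[(1)]
\item If $|W|\le t$, return the clique on $W$.
\item Apply Lemma~\ref{lem-division} to $\cH[W]$. If it gives no division, report that $\tw_{\rm sup}(\cH)>k$.
\item For each region $(Q,B)$ with $Q\ne\emptyset$, recursively construct a support of $\cH[Q]$, and add all edges between $Q$ and $B$.
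\item Make the core $K$ a clique, and return the resulting graph.
\end{enumerate}
A report in Step (2) is correct because $\tw_{\rm sup}(\cH[W])\le\tw_{\rm sup}(\cH)$.

Let $e$ be a hyperedge of $\cH[W]$. If $e$ lies in one set $Q$, it is connected by induction. Otherwise, by \eqref{eq-div}, each vertex of $e\setminus K$ is adjacent to a vertex of the clique $e\cap K$. So the output is a support.

For a tree decomposition, create the bag $K$. For each nonempty region, add $B$ to every bag of the decomposition of $Q$, and attach that decomposition to the bag $K$. Every bag is created with at most $4\kappa\tau$ vertices, and gains at most $9\kappa$ at each higher level of the recursion. There are at most $\log_t n$ higher levels. The width is therefore at most
\[4\kappa\tau+9\kappa\,\frac{\log n}{\log t}=O\!\left(\frac{k\log n}{\log\log n}\right),\]
since $\tau=O(\sqrt{\log n}\,\log\log n)$. The sets treated at one level are disjoint, so there are $O(n\log n)$ calls, and the time bound follows.
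\end{proof}

Theorem~\ref{thm-gs} shows that, under ETH, this width is optimal up to an absolute constant factor for each fixed $k\ge2$, both for profiles and for hypergraphs.

\subsection{Unrestricted Treewidth}
We can remove $k$ from the exponent at a polylogarithmic cost in width. We combine a spreading-metric relaxation~\cite{ENRS}, the random partition of C\u{a}linescu, Karloff, and Rabani~\cite{CKR}, and greedy hitting sets. By a theorem of Lov\'asz~\cite{Lovasz}, the greedy algorithm hits a family of at most $M$ sets with at most $1+\ln M$ times the weight of any fractional hitting set.

\begin{theorem}\label{thm-polylog}
A randomized algorithm constructs, in expected polynomial time, a support of $\cH$ of treewidth $O(k\log^3n\log(2M))$, where $k=\max\{1,\tw_{\rm sup}(\cH)\}$. In particular, $\tw_{\rm GS}(\Pi)$ has a randomized $O(\log^3n\log(nm))$-approximation.
\end{theorem}

\begin{proof}
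Let $n\ge2$. Consider the linear program that minimizes $\sum_v x_v$ over numbers $x_v\ge1/n$ and pseudometrics $d:V\times V\to[0,1]$, subject to
\[d(u,v)\le x(e)\quad(\text{$e$ a hyperedge},\ u,v\in e),\qquad \sum_{v\in V} d(u,v)\ge n/2\quad(u\in V).\]
Here $x(e)=\sum_{v\in e}x_v$. Its value is at most $k+2$. To see this, apply Lemma~\ref{lem-tw}(1) to an optimal support with $Z=V$. Set $x_v=1$ on the separator and $x_v=1/n$ elsewhere. Give distinct vertices distance zero if they lie in the same remaining component, and distance one otherwise.

Fix an optimal solution. By the second constraint, every set of diameter at most $1/4$ has at most $2n/3$ vertices. The \emph{scale} of a hyperedge $e$ is the least integer $j\ge0$ with $x(e)\ge2^{-j}$. Then $j\le\lceil\log n\rceil$, and $e$ has diameter at most $2^{1-j}$. The vector $2^jx$ fractionally hits the hyperedges of scale $j$. So we can compute a set $R_j$ hitting them with $|R_j|\le2^j(k+2)(1+\ln M)$.

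Choose $\theta$ uniformly from $[0,1/8]$, and order $V$ uniformly at random. Assign each vertex to the first vertex, its \emph{center}, within distance $\theta$ of it. This partitions $V$ into parts of diameter at most $1/4$. A ball of radius $\rho$ is divided among parts only if the first center within distance $\theta$ of the ball does not capture all of it. For the $i$-th closest vertex to the ball, this requires that $\theta$ lie in an interval of length $2\rho$ and that the vertex precede the $i-1$ closer ones. The ball is therefore divided with probability at most $\sum_i16\rho/i\le16\rho(1+\ln n)$.

Let $S$ contain, for every $j$, those $v\in R_j$ whose closed ball of radius $2^{1-j}$ is divided. Then
\[\mathbb{E}|S|\le32(1+\ln n)\sum_j2^{-j}|R_j|=O(k\log^2n\log(2M)).\]
Repeat the experiment until $|S|$ is at most twice the middle expression. This takes at most two trials in expectation. A hyperedge of scale $j$ that avoids $S$ lies in the undivided ball around one of its vertices in $R_j$. Hence it lies in one part.

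Join every vertex of $S$ to all other vertices, and recurse on $\cH[Q\setminus S]$ for each part $Q$. The result is a support. The recursion has depth $O(\log n)$, and each level adds $O(k\log^2n\log(2M))$ to the treewidth.
\end{proof}

\section{Concluding Remarks}
Unless $\mathrm{P}=\mathrm{NP}$, generic search is the only one of the seven searches for which every constant bound on the treewidth of the hidden graph lets us find a support of subpolynomial treewidth in polynomial time. Under ETH, the best width for generic search is $\Theta(k\log n/\log\log n)$ for every fixed $k\ge2$. Two questions remain close to these results. The first concerns the range between the DFS algorithm of~\cite{RLY} for trees and Theorem~\ref{thm-dfs}.

\begin{openquestion}
Does Theorem~\ref{thm-dfs} hold with $k_0=2$?
\end{openquestion}

\begin{openquestion}
Can the width in Theorem~\ref{thm-alg} be reached for profiles in time $f(k)\cdot(nm)^{O(1)}$ for some function $f$?
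\end{openquestion}

\end{document}
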